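\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[bookmarksnumbered, colorlinks, plainpages]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Short proofs of stability theorems in $L^p$]{Short proofs of stability theorems for trigonometric approximation in $L^p$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{60G25, 42A10, 41A50}

\begin{abstract}
Let $(\mu_n)$ be a sequence of finite regular Borel measures on an LCA group which tends to $\mu_0$ in the weak* sense and satisfies $\mu_n\geq c_n\mu_0$, where $c_n>0$ and $\liminf c_n\geq 1$. Frank and Klotz proved that the errors of best approximation of the function $1$ in $L^p(\mu_n)$ by trigonometric polynomials with prescribed frequencies then converge for $p\in(0,\infty)$, and that the metric projections converge in $L^p(\mu_0)$ for $p\in(1,\infty)$. A self-contained proof of half a page is given, in which one inequality between complex numbers takes the place of Banach space geometry. Elementary proofs are also given of their theorems on the error of $m$-steps-ahead prediction and on finite and periodic observation sets. The last of these, which concerns norm convergent measures, is extended to cosets of arbitrary subgroups.
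\end{abstract}

\maketitle

%=============================================%

\section{Introduction}

The best linear predictor of a weakly stationary process is determined by a spectral measure $\mu_0$, of which a statistician has only estimates $\mu_n$. One would like to know that good estimates lead to good predictors. As reported in \cite{FK}, the question goes back to Kolmogorov. Rozanov \cite{Ro} answered it for processes on $\mathbb R$ and estimates from above: if $\mu_n\geq\mu_0$ and $\mu_n$ tends to $\mu_0$ in total variation, then the prediction errors converge.

Frank and Klotz \cite{FK} studied the corresponding approximation problem in $L^p$, $p\in(0,\infty)$, on a locally compact abelian (LCA) group. We regard as their main theorem the extension of Rozanov's result to this setting, \cite[Thm.~3.10]{FK}, which holds for every observation set. Its hypotheses are weak* convergence and $\mu_n\geq c_n\mu_0$ with $c_n>0$, $\liminf c_n\geq1$. It asserts that the computed errors tend to the optimal error for $\mu_0$, that so do the true errors of the computed predictors if these predictors exist, and that for $p\in(1,\infty)$ the predictors themselves converge. Our purpose is to simplify its proof without weakening its statement.

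The first two assertions take a few lines, and for them we keep the argument of \cite{FK}. The work lies in the third. In \cite[Prop.~3.8 and Thm.~3.9]{FK} the case of zero error is split off, the residuals are normalized and shown to form a Cauchy sequence, and the limit is identified by uniqueness of the metric projection. This rests on Clarkson's theorem \cite{Cl} that $L^p$ is uniformly convex. The shortest published route we know replaces Clarkson's proof by that of Hanche-Olsen \cite{HO}, which passes through norming functionals and a change of measure. None of these steps is needed below. We insert the two residuals into one scalar inequality, which has a three-sentence proof, and integrate once.

The idea behind that inequality is not ours. Compactness is used to strengthen a strict scalar inequality in \cite[Lemma 1]{HO}, cf.~also McShane's approach to uniform convexity \cite{McS}, and the form with a small and a large constant is familiar from Br\'ezis and Lieb \cite{BL}. The saving comes from choosing a homogeneous midpoint version, which applies to the residuals as they stand.

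Section 2 fixes the modes of convergence, and Section 3 contains the whole proof of the main theorem. The remaining sections treat three theorems of \cite{FK} on particular observation sets.

Section 4 concerns the error of $m$-steps-ahead prediction for absolutely continuous measures satisfying a logarithmic condition, \cite[Thm.~5.5]{FK}. The original proof uses Szeg\H{o}'s theorem and outer functions in Hardy spaces. We use the exponential series and Fej\'er means instead.

Section 5 gives a shorter form of the proof of \cite[Thm.~6.2]{FK}, which deals with finitely many linearly independent observations.

In Section 6 the observation set is a coset of a subgroup $H$ and the measures converge in norm. In \cite[Thm.~7.8]{FK} the subgroup is closed, and either $p=2$ and its annihilator is at most countable, or $p\in(1,\infty)$ and its annihilator has two elements. The proof there uses Borel transversals and explicit formulas for the projections, cf.~also \cite{KM}. A truncation replaces these tools and removes the restrictions on $H$. The errors then converge for all $p\in(0,\infty)$, and the predictors converge for all $p\in(1,\infty)$ provided that $\mu_0\ll\mu_n$.

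%=============================================%

\section{Convergence of measures}

Let $\Gamma$ be an LCA group and $\mathcal M$ the set of non-zero finite non-negative regular Borel measures on $\Gamma$. Integrals extend over $\Gamma$. For a real measure $\sigma$ we write $\|\sigma\|$ for its total variation and $\sigma^+$ for its positive part. Throughout, $\mu_0$ and $\mu_n$, $n\in\mathbb N$, belong to $\mathcal M$.

The notation $\rm w^*$-$\lim\mu_n=\mu_0$ means that $\lim\int f\,d\mu_n=\int f\,d\mu_0$ for every bounded continuous $f$. This holds in particular if $\lim\|\mu_0-\mu_n\|=0$. The notation $\rm m$-$\lim\mu_n=\mu_0$ means that all these measures have densities $w_n$, $w_0$ with respect to some $\nu\in\mathcal M$ and that $w_n$ tends to $w_0$ in measure $\nu$. Since $(w_0-w_n)^+\leq w_0$, dominated convergence then gives
\begin{equation}\label{e2.1}
  \lim\|(\mu_0-\mu_n)^+\|=0 .
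\end{equation}
Only weak* convergence is used before Section 6.

%=============================================%

\section{General results}

Let $G$ be the dual group of $\Gamma$, written additively, and let $e_x$ be the character of $\Gamma$ given by $x\in G$. For $S\subseteq G$ let ${\mathcal T}(S)$ be the linear span of $\{e_x:x\in S\}$. Fix a non-empty set $S\subseteq G\setminus\{0\}$ and $p\in(0,\infty)$. For $\mu\in\mathcal M$ denote by $[{\mathcal T}(S)]_{\mu,p}$ the closure of ${\mathcal T}(S)$ in $L^p(\mu)$, and put
\[
  d_p(\mu):=\inf\left\{\int|1-\tau|^p\,d\mu:\tau\in{\mathcal T}(S)\right\}.
\]
By continuity the infimum over $[{\mathcal T}(S)]_{\mu,p}$ is the same. If exactly one element of this closure attains it, that element is called the metric projection $\phi_{\mu,p}$. If $\phi_{\nu,p}$ exists and $\mu\ll\nu$, put
\[
  d_p(\nu,\mu):=\int|1-\phi_{\nu,p}|^p\,d\mu .
\]
With $\phi_{k,p}:=\phi_{\mu_k,p}$, the three stability relations of \cite{FK} are
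\begin{itemize}
\item[(R1)] $\lim d_p(\mu_n)=d_p(\mu_0)$,
\item[(R2)] $\lim d_p(\mu_n,\mu_0)=d_p(\mu_0)$,
\item[(R3)] $\lim\int|\phi_{0,p}-\phi_{n,p}|^p\,d\mu_0=0$.
\end{itemize}

\begin{theorem}[{\cite[Thm.~3.10]{FK}}]\label{t3.1}
Suppose that $\rm w^*$-$\lim\mu_n=\mu_0$ and that $\mu_n\geq c_n\mu_0$, where $c_n>0$ and $\liminf c_n\geq1$. Then the following hold for every non-empty $S\subseteq G\setminus\{0\}$ and every $p\in(0,\infty)$.
\begin{itemize}
\item[(i)] Relation (R1) is true.
\item[(ii)] If $\phi_{n,p}$ exists for all $n\in\mathbb N$, then (R2) is true.
\item[(iii)] If, moreover, $\phi_{0,p}$ exists and $p\in(1,\infty)$, then (R3) is true.
\end{itemize}
\end{theorem}

The condition $\mu_0\ll\mu_n$, which (R2) and (R3) require, follows from $\mu_n\geq c_n\mu_0$. To prove the theorem we need one fact about the function
\[
  \Delta(a,b):=|a|^p+|b|^p-2\left|\frac{a+b}{2}\right|^p,\qquad a,b\in\mathbb C .
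\]

\begin{lemma}\label{l3.2}
For $p\in(1,\infty)$ and $\varepsilon>0$ there exists $C>0$ such that
\begin{equation}\label{e3.1}
  |a-b|^p\leq\varepsilon\,(|a|^p+|b|^p)+C\,\Delta(a,b),\qquad a,b\in\mathbb C .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Delta(a,a)=0$, and $\Delta(a,b)>0$ for $a\neq b$ because $z\mapsto|z|^p$ is strictly convex. Hence the open sets $\{(a,b):|a-b|^p<\varepsilon+C\Delta(a,b)\}$ increase with $C$ and cover $\mathbb C^2$, so one of them contains the compact set $\{|a|^p+|b|^p=1\}$. Thus (\ref{e3.1}) holds on that set, and by homogeneity everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3.1}]
Write $d:=d_p(\mu_0)$.

(i) For $\tau\in{\mathcal T}(S)$ the function $|1-\tau|^p$ is bounded and continuous, so $d_p(\mu_n)\leq\int|1-\tau|^p\,d\mu_n\to\int|1-\tau|^p\,d\mu_0$. Taking the infimum over $\tau$ gives
\begin{equation}\label{e3.2}
  \limsup d_p(\mu_n)\leq d .
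\end{equation}
Since $d_p(\mu_n)\geq c_nd$, relation (R1) follows.

(ii) Polynomials which tend to $\phi_{n,p}$ in $L^p(\mu_n)$ also do so in $L^p(\mu_0)$, because $\mu_0\leq c_n^{-1}\mu_n$. Hence $\phi_{n,p}\in[{\mathcal T}(S)]_{\mu_0,p}$, and $D_n:=d_p(\mu_n,\mu_0)$ satisfies
\begin{equation}\label{e3.3}
  d\leq D_n\leq c_n^{-1}d_p(\mu_n).
\end{equation}
By (\ref{e3.2}) we get $\lim D_n=d$, which is (R2).

(iii) Put $a=1-\phi_{n,p}$ and $b=1-\phi_{0,p}$ in (\ref{e3.1}). Since $\frac12(\phi_{n,p}+\phi_{0,p})$ belongs to $[{\mathcal T}(S)]_{\mu_0,p}$, we have $\int|\frac{a+b}2|^p\,d\mu_0\geq d$, and integration yields
\[
  \int|\phi_{0,p}-\phi_{n,p}|^p\,d\mu_0\leq\varepsilon\,(D_n+d)+C\,(D_n-d).
\]
The right-hand side tends to $2\varepsilon d$, and $\varepsilon>0$ is arbitrary.
\end{proof}

\begin{remark}\label{r3.3}
Two parts of this proof will be used again. Inequality (\ref{e3.2}) needs only weak* convergence. Step (iii) derives (R3) from (R2) whenever $p\in(1,\infty)$ and $\phi_{n,p}\in[{\mathcal T}(S)]_{\mu_0,p}$ for all $n$, so it also proves \cite[Thm.~3.9]{FK}.
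\end{remark}

For $p\in(1,\infty)$ the existence of the metric projections is classical, and from now on we do not list it as a hypothesis in that case.

%=============================================%

\section{Prediction $m$ steps ahead}

Let $G=\mathbb Z$, $\Gamma=[0,2\pi)$ with addition modulo $2\pi$, and $e_j(\gamma)={\rm e}^{ij\gamma}$. Let $\lambda$ be the normalized Lebesgue measure, and let $S=S_m:=\{m,m+1,\dots\}$, $m\in\mathbb N$. Suppose that $d\mu_k=w_k\,d\lambda$ for all $k\geq 0$, and set
\[
  \ell_n:=\log\frac{w_0}{\min(w_0,w_n)},
\]
with $\ell_n=0$ where $w_0=0$ and $\ell_n=\infty$ where $w_n=0<w_0$.

\begin{theorem}[{\cite[Thm.~5.5]{FK}}]\label{t4.1}
If $\rm w^*$-$\lim\mu_n=\mu_0$ and $\lim\int\ell_n\,d\lambda=0$, then (R1) holds for $S=S_m$, all $m\in\mathbb N$ and all $p\in(0,\infty)$.
\end{theorem}

We derive this from an explicit estimate. Its proof borrows a classical device from proofs of Szeg\H{o}'s theorem, namely multiplication by the exponential of an analytic polynomial, cf.~\cite{HL}.

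\begin{lemma}\label{l4.2}
Let $S=S_m$, $p\in(0,\infty)$, $\mu\in\mathcal M$ and $\mu\ll\lambda$. If $0\leq\ell\in L^1(\lambda)$ and $\delta:=\int\ell\,d\lambda$, then
\begin{equation}\label{e4.1}
  d_p(\mu)\leq{\rm e}^{(2m-1)\delta}\int|1-\tau|^p\,{\rm e}^{-\ell}\,d\mu,\qquad\tau\in{\mathcal T}(S_m).
\end{equation}
\end{lemma}

\begin{proof}
The Fej\'er means of $\ell$ are non-negative, have integral $\delta$ and tend to $\ell$ in $L^1(\lambda)$, hence a.e.\ along a subsequence. By dominated convergence we may therefore assume that $\ell=\sum_ja_je_j$ is a trigonometric polynomial. Put $\sigma:=\sum_{j\geq m}a_je_j\in{\mathcal T}(S_m)$. From $a_{-j}=\overline{a_j}$ and $|a_j|\leq\delta$ we get
\begin{equation}\label{e4.2}
  \ell-2\,{\rm Re}\,\sigma=\sum_{|j|<m}a_je_j\leq(2m-1)\delta .
\end{equation}
As ${\mathcal T}(S_m)$ is closed under multiplication, the exponential series shows that $(1-\tau)\exp(-2\sigma/p)$ is a uniform limit of elements of $1-{\mathcal T}(S_m)$. Thus $d_p(\mu)\leq\int|1-\tau|^p\exp(-2\,{\rm Re}\,\sigma)\,d\mu$, and (\ref{e4.2}) gives (\ref{e4.1}).
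\end{proof}

\begin{proof}[Proof of Theorem \ref{t4.1}]
For large $n$ the number $\delta_n:=\int\ell_n\,d\lambda$ is finite. Since ${\rm e}^{-\ell_n}w_0\leq w_n$, the lemma yields $d_p(\mu_0)\leq{\rm e}^{(2m-1)\delta_n}d_p(\mu_n)$. Together with (\ref{e3.2}) this proves (R1).
\end{proof}

%=============================================%

\section{Finitely many observations}

Let $G$ be arbitrary again, let $S=\{x_1,\dots,x_k\}\subseteq G\setminus\{0\}$, and put $x_0:=0$. As in \cite{FK}, the point is that weak* convergence is uniform on a finite-dimensional sphere of polynomials. We obtain this from equicontinuity.

\begin{theorem}[{\cite[Thm.~6.2]{FK}}]\label{t5.1}
Suppose that $\rm w^*$-$\lim\mu_n=\mu_0$.
\begin{itemize}
\item[(i)] Let $p\in(0,\infty)$. If $d_p(\mu_0)=0$, or if $e_{x_1},\dots,e_{x_k}$ are linearly independent in $L^p(\mu_0)$, then (R1) holds.
\item[(ii)] Let $p\in(1,\infty)$ and $\mu_0\ll\mu_n$ for all $n$. If $e_{x_0},\dots,e_{x_k}$ are linearly independent in $L^p(\mu_0)$, then (R2) and (R3) hold.
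\end{itemize}
\end{theorem}

\begin{proof}
If $d_p(\mu_0)=0$, then (\ref{e3.2}) gives (R1). In all other cases $e_{x_0},\dots,e_{x_k}$ are linearly independent in $L^p(\mu_0)$. On the compact set $K:=\{a\in\mathbb C^{k+1}:\sum_j|a_j|=1\}$ define $F_n(a):=\int|\sum_ja_je_{x_j}|^p\,d\mu_n$, $n\geq0$. These functions are equicontinuous, since the masses $\mu_n(\Gamma)$ are bounded and $|z|^p$ is uniformly continuous for $|z|\leq1$. They converge to $F_0>0$ pointwise, hence uniformly. So $c_n:=\min_K(F_n/F_0)$ tends to $1$, and by homogeneity
\[
  \int|1-\tau|^p\,d\mu_n\geq c_n\int|1-\tau|^p\,d\mu_0,\qquad\tau\in{\mathcal T}(S).
\]
Thus $d_p(\mu_n)\geq c_nd_p(\mu_0)$, and (\ref{e3.2}) gives (R1). In case (ii), $\phi_{n,p}$ is represented by an element of the finite-dimensional space ${\mathcal T}(S)$. Hence (\ref{e3.3}) holds for large $n$, which gives (R2), and (R3) follows by Remark \ref{r3.3}.
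\end{proof}

%=============================================%

\section{Periodic observations}

Let $H$ be any subgroup of $G$, let $x\in G\setminus H$, and let $S=x+H$. Frank and Klotz point out that in the cases they treat, stability is due to the bound $|\phi_{\mu,p}|\leq1$, which they read off from their formulas for the projection. We show that the bound holds in general and needs no formula. Define
\[
  r(z):=\frac{z}{\max(1,|z|)},\qquad z\in\mathbb C .
\]

\begin{lemma}\label{l6.1}
We have $|1-r(z)|\leq\min(2,|1-z|)$ for all $z\in\mathbb C$. If $\tau\in{\mathcal T}(x+H)$, then $r(\tau)$ is a uniform limit of elements of ${\mathcal T}(x+H)$.
\end{lemma}

\begin{proof}
Clearly $|r|\leq1$, and $r(z)=z$ for $|z|\leq1$. If $z=t\zeta$ with $|\zeta|=1$ and $t>1$, then $|1-z|^2-|1-r(z)|^2=(t-1)(t+1-2\,{\rm Re}\,\zeta)\geq0$.

Since $|\tau|^2\in{\mathcal T}(H)$, we have $\tau\,Q(|\tau|^2)\in{\mathcal T}(x+H)$ for every algebraic polynomial $Q$. By Weierstrass's theorem, let $Q(s)$ tend to $1/\max(1,\sqrt s)$ uniformly on $[0,\sup|\tau|^2]$.
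\end{proof}

\begin{theorem}\label{t6.2}
Let $S=x+H$, $p\in(0,\infty)$ and $\mu,\nu\in\mathcal M$. Then
\begin{equation}\label{e6.1}
  d_p(\mu)\leq d_p(\nu)+2^p\|(\mu-\nu)^+\| .
\end{equation}
If $\mu\ll\nu$ and $\phi_{\nu,p}$ exists, then $|\phi_{\nu,p}|\leq1$ $\nu$-a.e., $\phi_{\nu,p}\in[{\mathcal T}(S)]_{\mu,p}$, and
\begin{equation}\label{e6.2}
  d_p(\mu)\leq d_p(\nu,\mu)\leq d_p(\mu)+2^p\|\mu-\nu\| .
\end{equation}
\end{theorem}

\begin{proof}
Since $\mu\leq\nu+(\mu-\nu)^+$, Lemma \ref{l6.1} shows that every Borel function $f$ satisfies
\begin{equation}\label{e6.3}
  \int|1-r(f)|^p\,d\mu\leq\int|1-f|^p\,d\nu+2^p\|(\mu-\nu)^+\| .
\end{equation}
For $f\in{\mathcal T}(S)$ the left-hand side is at least $d_p(\mu)$ by the same lemma. This proves (\ref{e6.1}).

Now choose $\tau_j\in{\mathcal T}(S)$ tending to $\phi_{\nu,p}$ $\nu$-a.e., hence also $\mu$-a.e. The functions $r(\tau_j)$ converge boundedly, so $r(\phi_{\nu,p})$ lies in both $[{\mathcal T}(S)]_{\nu,p}$ and $[{\mathcal T}(S)]_{\mu,p}$. As $|1-r(\phi_{\nu,p})|\leq|1-\phi_{\nu,p}|$, uniqueness of the metric projection gives $r(\phi_{\nu,p})=\phi_{\nu,p}$ $\nu$-a.e. It remains to prove the second inequality of (\ref{e6.2}). Apply (\ref{e6.3}) to $f=\phi_{\nu,p}$, and then (\ref{e6.1}) with $\mu$ and $\nu$ interchanged:
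\[
  d_p(\nu,\mu)\leq d_p(\nu)+2^p\|(\mu-\nu)^+\|\leq d_p(\mu)+2^p\|\mu-\nu\| . \qedhere
\]
\end{proof}

The following consequence contains Theorems 7.8 and 7.4 of \cite{FK}.

\begin{corollary}\label{c6.3}
Let $S=x+H$ and $p\in(0,\infty)$.
\begin{itemize}
\item[(i)] If $\lim\|\mu_0-\mu_n\|=0$, then (R1) holds. If in addition $\mu_0\ll\mu_n$ and $\phi_{n,p}$ exists for all $n$, then (R2) holds, and for $p\in(1,\infty)$ so does (R3).
\item[(ii)] If $\rm m$-$\lim\mu_n=\mu_0$, then $\liminf d_p(\mu_n)\geq d_p(\mu_0)$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), relation (R1) follows from (\ref{e6.1}) applied in both directions, (R2) from (\ref{e6.2}), and (R3) from Remark \ref{r3.3}. For (ii), combine (\ref{e6.1}) with (\ref{e2.1}).
\end{proof}

%=============================================%

\end{document}
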